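# Incremental Non-stochastic Bandits: One Agent Needs Exact Local Search, Two Agents Need Only Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

An incremental learner may change its action by only one local move per round, such as re-matching two pairs of a matching or exchanging one edge of a spanning tree. We determine, up to logarithmic factors, how the minimax regret of non-stochastic combinatorial bandits grows with the horizon $T$ under every such constraint. The result covers bandit and semi-bandit feedback and any number of cooperating agents.

Suppose the moves connect the action set. A single agent then has regret $\tilde\Theta(\sqrt T)$ if local search with these moves always finds a global optimum, and $\tilde\Theta(T^{2/3})$ otherwise. In the first case, a black-box reduction loses only a factor $\tilde O(\sqrt h)$ over the unconstrained bounds, where $h$ measures the convergence of local search and is at most the size of an action. This factor is optimal. Two agents attain $\tilde\Theta(\sqrt T)$ each under every connected set of moves. In particular, two cooperating agents escape the $T^{2/3}$ lower bound for bandits with switching costs, although both pay for all their losses and switches.

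---

Many systems cannot be rebuilt from one round to the next. A platform that pairs workers can reassign only a few at a time, and a network can replace only a few links. Bandit algorithms for changing environments rely on the opposite freedom: they draw a fresh random action in every round. This paper asks when that freedom can be given up, and whether cooperation can substitute for it.

## 1. Introduction

The thesis of Yi (2023) develops two themes separately. Chapters 3–5 study agents that cooperate against a non-stochastic environment. Chapter 6, joint with Vojnović, studies a learner that may re-match only two pairs of a matching per round. It analyses greedy policies for fixed binary node types, observed without noise through AND or OR. The thesis remarks that work on combinatorial bandits has not treated this constraint. It leaves open richer latent variables, noisy values, and rules that allow more re-matches.

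We study the constraint for arbitrary combinatorial action sets, arbitrary moves and arbitrary bounded loss sequences. This includes latent-type models with noise and drift. The main result, Theorem 5.1, is the following table of minimax rates, up to logarithmic factors.

| Permitted moves | One agent | Two or more agents |
|---|---|---|
| Local search is exact | $\sqrt T$ | $\sqrt T$ |
| Connected, but local search is not exact | $T^{2/3}$ | $\sqrt T$ |
| Disconnected | $T$ | $T$ |

The bounds in the first row are polynomial in the dimension, although the action set may be exponentially large. For one agent they are also optimal in the worst case, up to logarithmic factors, in the dimension, the size of an action and the rate of local search.

For matchings, every nontrivial cap on the number of re-matched pairs falls in the second row. Allowing more re-matches therefore does not improve the exponent, whereas adding a second agent does.

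### 1.1 Related work

**Combinatorial bandits.** Let the actions be $m$-element subsets of $d$ items. Without movement constraints, the worst-case minimax regret is $\Theta(\sqrt{mdT})$ under semi-bandit feedback (Audibert et al., 2014). Under bandit feedback it is $\tilde\Theta(m\sqrt{mdT})$ (Bubeck et al., 2012; Cohen et al., 2017). Matching with latent binary types goes back to Johari et al. (2018).

**Switching costs.** Bandits with switching costs have minimax regret $\tilde\Theta(T^{2/3})$ (Arora et al., 2012; Dekel et al., 2014). Dong and Tan (2024) treat combinatorial actions, and Altschuler and Talwar (2018) treat switching budgets. Batching, as in Arora et al., gives $O(T^{2/3})$ for every connected set of moves. To our knowledge this was the best general guarantee. Our lower bounds use the multi-scale random walk of Dekel et al. and, for bandit feedback, the common-noise idea of Cohen et al.

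**Local search.** The description of exact neighbourhoods by the edges of a polytope is classical (Papadimitriou and Steiglitz, 1982). Geometric improvement along the edges of a 0/1 polytope is also known (see De Loera et al., 2022). Benadè et al. (2026) use a similar improvement condition to turn local search into a stochastic bandit algorithm. Bowling and Zinkevich (2012) use a locality graph to restrict the comparator rather than the learner. The role of polytope edges in our table resembles that of neighbouring actions in partial monitoring (Bartók et al., 2014).

**Cooperation.** In Cesa-Bianchi et al. (2019), Bar-On and Mansour (2019) and Qiu et al. (2026), additional agents improve the coefficient of $\sqrt T$. The closest result to our two-agent theorem is by Shi et al. (2022). They obtain $O(\sqrt T)$ with switching costs for a learner that holds two arms and pays the loss of only one of them. We share their idea of adapting between two arms within a long block. Here both actions are charged, so profiting from the better one ends the comparison between them.

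### 1.2 Organization of this paper

Section 2 defines the model. Section 3 gives the algorithms and their guarantees, and Section 4 gives the lower bounds. Section 5 combines them and treats matchings. All proofs are in Section 6.

## 2. Problem formulation

Let $\mathcal A\subseteq\{0,1\}^d$ contain at least two actions, each with exactly $m$ ones. Let $P$ be its convex hull. Every action is a vertex of $P$. The *move graph* $G$ is an undirected graph on $\mathcal A$ with diameter $D$. We write $\mathcal N(a)$ for $a$ together with its neighbours.

An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^d$, where $T\ge2$. An agent chooses $A_1$ freely and afterwards chooses $A_t\in\mathcal N(A_{t-1})$. Under *bandit feedback* it observes $\langle\ell_t,A_t\rangle$. Under *semi-bandit feedback* it observes $\ell_t(i)$ for each $i$ with $A_t(i)=1$. Its regret is
$$R_T=\mathbb E\sum_{t=1}^T\langle\ell_t,A_t\rangle-\min_{a\in\mathcal A}\sum_{t=1}^T\langle\ell_t,a\rangle .$$
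We write $a^*$ for a minimizer.

With $N\ge2$ agents we use the model of Chapter 3 of the thesis. All agents face the same losses, and each obeys the move constraint. They communicate over a connected network. A message sent to a neighbour at the end of round $t$ arrives at the end of round $t+\Delta$, where $\Delta\ge1$. The minimax regret $R_T^*$ is the infimum, over algorithms, of the largest regret of any agent on any loss sequence.

**Definition 2.1.** An action $a$ is a *local minimum* of $\ell\in\mathbb R^d$ if it minimizes $\langle\ell,\cdot\rangle$ over $\mathcal N(a)$. The graph $G$ is *exact* if every local minimum of every $\ell$ is a global minimum. The *local search rate* $h(G)$ is the least $h\ge1$ such that
$$\max_{b\in\mathcal N(a)}\langle\ell,a-b\rangle\ \ge\ \frac1h\max_{v\in\mathcal A}\langle\ell,a-v\rangle\qquad\text{for all }a\in\mathcal A,\ \ell\in\mathbb R^d .$$
If there is no such $h$, then $h(G)=\infty$.

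**Lemma 2.2.** *The following are equivalent: (i) $G$ is exact; (ii) $G$ contains every edge of $P$; (iii) $h(G)\le m$; (iv) $h(G)<\infty$.*

*For every finite $h\ge h(G)$ and all $a,v\in\mathcal A$, there is a distribution $\mathrm{Step}(a,v)$ on $\mathcal N(a)$ with mean $a+(v-a)/h$. For $h=m$ it can be computed in polynomial time from a linear optimization oracle for $\mathcal A$.*

The proof is in Section 6.1. Since $v$ is a vertex, $\mathrm{Step}(v,v)$ is the point mass at $v$.

## 3. Algorithms and regret upper bounds

### 3.1 A single-agent algorithm

Fix a finite $h\ge h(G)$. Let $\mathcal B$ be any algorithm for the unconstrained problem, with regret at most $\mathcal R(M)$ over $M$ rounds. Our algorithm treats the actions of $\mathcal B$ as targets and approaches each one by repeated use of Step. Set
$$H=\lceil h\ln(mT^2)\rceil,\qquad L=\lceil2\log_2T\rceil,\qquad B=(2L+2)H,\qquad M=\lceil T/B\rceil .$$

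Let $J_1,\dots,J_{M+1}$ be independent, with $\mathbb P(J_j=i)\propto2^{-|i|}$ for integers $|i|\le L$. Target $j$ is adopted at time $S_j=jB+HJ_j$, and $S_0=-\infty$. Then $S_{j+1}-S_j\ge2H$ and $S_{M+1}>T$.

Let $\Gamma$ be an independent variable with $\mathbb P(\Gamma=k)=\frac1h(1-\frac1h)^k$ for $k\ge0$. For $t\in[T]$ define the numbers
$$w_j(t)=\mathbb P(S_j\le t-\Gamma<S_{j+1}),\qquad \pi_j(t)=\mathbb P(S_j+H\le t<S_{j+1}).$$

> **Algorithm 1: Pivot**
>
> **Initialization.** Start two independent copies of $\mathcal B$ with horizon $M$, and draw the times $S_j$. For $j=0,\dots,M$, independently draw $\tau_j$ uniformly from the $2B$ integers following $jB-LH$. If $\tau_j\in[T]$ and $S_j+H\le\tau_j<S_{j+1}$, *accept* $j$ with probability $\min\{1,w_j(\tau_j)/(4\pi_j(\tau_j))\}$. Otherwise reject $j$.
>
> **For** $j=0,\dots,M$:
> 1. Let $V_j$ be the current action of copy $j\bmod2$. If $j=0$, set $A_0=V_0$.
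> 2. In each round $t\in[T]$ with $S_j\le t<S_{j+1}$, play $A_t\sim\mathrm{Step}(A_{t-1},V_j)$.
> 3. If $j$ is accepted and $A_{\tau_j}=V_j$, pass the observation of round $\tau_j$ to that copy, which advances by one round.

**Theorem 3.1.** *Under either feedback model, Pivot has regret $R_T\le16B\,\mathcal R(M)+9m$. In particular, for every exact $G$, with $h=h(G)\le m$, one agent can guarantee*
$$R_T=O\big(\sqrt{hmdT}\,\log(mT)\big)\quad\text{under semi-bandit feedback,}$$
$$R_T=O\big(m\sqrt{hdT\log|\mathcal A|}\,\log(mT)\big)\quad\text{under bandit feedback.}$$

The proof is in Section 6.2.

**Proof sketch.** On its way to a target the agent may pass through very poor actions. Its *expected* position, however, is a weighted average of targets, with weight $w_j(t)$ on $V_j$. Losses are linear, so travel costs exactly what playing the targets would cost. It remains to show $\mathcal B$ the loss of $V_j$ at a time drawn in proportion to $w_j$. The exponential tails of $S_j$ make the probability of being at $V_j$ comparable to $w_j(t)$, so rejection sampling achieves this.

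### 3.2 A cooperative algorithm

Now let $G$ be any connected graph, and put $\kappa=\min\{d^2,|\mathcal A|\}$. We use a subroutine that learns from differences of losses.

**Lemma 3.2 (pair sampler).** *Let $M\le T$, and let $g_1,\dots,g_M$ be fixed unknown vectors with $\langle g_j,a\rangle\in[0,1]$ on $\mathcal A$. In step $j$, a sampler draws actions $a_j,a_j'$ that are i.i.d. given the past. It observes $z_j=\langle g_j,a_j-a_j'\rangle$ only if an independent fair coin $c_j$ equals $1$. There is a sampler such that, for every $a\in\mathcal A$,*
$$\mathbb E\sum_{j=1}^M\langle g_j,a_j-a\rangle\le C\kappa\ln T+\frac18\,\mathbb E\sum_{j=1}^Mz_j^2,$$
*where $C$ is an absolute constant.*

Set $\Lambda=D+2\Delta$ and $B=\lceil\sqrt{\Lambda T/(\kappa\ln T)}\rceil$. Time is divided into blocks, each with $\Lambda$ preparation rounds followed by $B$ active rounds. All agents start at the same fixed action, and all walks follow shortest paths in $G$.

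> **Algorithm 2: Measure-or-Duel** (block $j$, two adjacent agents)
>
> 1. **Prepare.** Agent 1 waits for any report from the previous block and updates the sampler. It draws $a_j,a_j',c_j$ and an independent, uniformly random active round $\tau$, and sends them to agent 2. Agent 1 walks to $a_j$ and agent 2 walks to $a_j'$.
> 2. **Measure, if $c_j=1$.** Both stay put. Agent 2 then reports its total active loss. Agent 1 computes $z_j$ for $g_j=\frac1{mB}\sum_{t\text{ active}}\ell_t$.
> 3. **Duel, if $c_j=0$.** The agents exchange their losses from round $\tau$. With probability $|\langle\ell_\tau,a_j-a_j'\rangle|/m$, the one with the larger loss walks to the other's action. An unfinished walk stops when the block ends.

For $N>2$, fix a maximal matching of the communication network. Each matched pair runs Algorithm 2. Every other agent has a matched neighbour, and repeats that neighbour's walks with a lag of $\Delta+1$ rounds.

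**Theorem 3.3.** *Let $G$ be connected and $N\ge2$. Under bandit feedback, every agent has regret*
$$R_T=O\big(m\sqrt{\kappa(D+\Delta)\,T\log T}\big).$$
*Each agent starts $O(\sqrt{\kappa T\log T})$ walks, and each link carries $O(\sqrt{\kappa T\log T})$ messages.*

The proofs of the lemma and the theorem are in Sections 6.3 and 6.4.

**Proof sketch.** Long blocks are costly because the sampler pays a variance term $Bz_j^2/8$ per block. If $z_j^2$ is large, however, the difference between the two actions persists within the block, and one random round predicts the rest. The duel earns back the whole variance term.

Take $m=1$, $d=K$, the complete move graph and $\Delta=O(1)$. Then each walk is a single switch, so each agent's regret *plus* its number of switches is $O(\sqrt{KT\log T})$. For one agent the optimal value of this sum is $\tilde\Theta(K^{1/3}T^{2/3})$ (Dekel et al., 2014). For two agents, $\Omega(\sqrt{KT})$ is necessary even when switches are free (Seldin et al., 2014).

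## 4. Regret lower bounds

A single missing edge of $P$ already changes the exponent.

**Theorem 4.1.** *Let $N=1$ and suppose $G$ is not exact. There is $c>0$, depending on $\mathcal A$, such that $R_T^*\ge c\,T^{2/3}/\log T$ for all large $T$, even under semi-bandit feedback.*

The adversary makes the endpoints of the missing edge the only good actions. The agent must alternate between them to compare them, and each trip passes through a bad action. The proof is in Section 6.6.

Theorem 3.1 is optimal in all four of its parameters, up to logarithmic factors. For the comparison under bandit feedback, recall that $\log|\mathcal A|\le m\log(ed/m)$.

**Theorem 4.2.** *Let $h,m,d$ be positive integers with $h\mid m$, $m\mid d$ and $d\ge2m$. There are $\mathcal A$ and $G$ with $h(G)=h$ such that, for $N=1$ and $T\ge\max\{4,hmd\}$,*
$$R_T^*\ge c\,\frac{\sqrt{hmdT}}{\log^{3/2}T}\ \ \text{(semi-bandit)},\qquad R_T^*\ge c\,\frac{m\sqrt{hmdT}}{\log^{3/2}T}\ \ \text{(bandit)}.$$
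*Here $c>0$ is an absolute constant.*

The proof is in Section 6.7. For $h=m$ the instance is a partition matroid with one exchange per round. Single exchanges are exact for every matroid. Hence $\tilde\Theta(m\sqrt{dT})$ is the worst-case semi-bandit rate for learning a matroid base by single exchanges.

## 5. Minimax rates and incremental matchings

**Theorem 5.1.** *Fix $\mathcal A$, $G$, the communication network and $\Delta$. Under either feedback model, as $T\to\infty$,*
$$R_T^*=\begin{cases}\tilde\Theta(\sqrt T)&\text{if $G$ is exact, or if $G$ is connected and $N\ge2$,}\\ \tilde\Theta(T^{2/3})&\text{if $G$ is connected but not exact, and $N=1$,}\\ \Theta(T)&\text{if $G$ is disconnected.}\end{cases}$$

**Corollary 5.2.** *Let $\mathcal A$ be the perfect matchings on $n\ge6$ nodes, with the loss of each matched pair observed.*

1. *If one agent may re-match at most $k$ pairs per round, where $2\le k<n/2$, then $R_T^*=\tilde\Theta(T^{2/3})$ for fixed $n$. This remains true when pair values are the AND, or the OR, of binary node types that change over time.*
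2. *If one agent may re-match along one alternating cycle of any length per round, then $R_T^*=O(n^2\sqrt T\log(nT))$.*
3. *If two agents may each re-match two pairs per round and $\Delta\le n$, then $R_T^*=O(n^{7/2}\sqrt{T\log T})$.*

Both statements are proved in Section 6.8.

## 6. Proofs

### 6.1 Proof of Lemma 2.2

*(i) implies (ii).* Suppose $uv$ is an edge of $P$ but not of $G$. Take $\ell$ whose minimizers in $\mathcal A$ are exactly $u$ and $v$, and perturb it slightly in favour of $v$. Then $u$ is a local minimum that is not global.

*(ii) implies (iii).* The edges at $a$ generate the tangent cone of $P$ at $a$. Hence $v-a=\sum_b\lambda_b(b-a)$ with $\lambda_b\ge0$, where $b$ ranges over the neighbours of $a$ in $P$. Taking the inner product with $-a$ gives
$$m\ \ge\ m-\langle a,v\rangle=\sum_b\lambda_b\,(m-\langle a,b\rangle)\ \ge\ \sum_b\lambda_b .$$
So $a+(v-a)/m\in\operatorname{conv}\mathcal N(a)$ for every $v$, which gives $h(G)\le m$.

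The implications from (iii) to (iv) and from (iv) to (i) are immediate. By the separation theorem, the inequality in Definition 2.1 says that $a+(v-a)/h\in\operatorname{conv}\mathcal N(a)$ for all $a,v$. This defines Step.

For the computational claim, let $v\ne a$. Put $\delta_b=m-\langle a,b\rangle$ and $Q=\{x\in P:\langle a,x\rangle=m-1\}$. A vertex of $Q$ is either a crossing point of an edge of $P$ or a vertex $b$ of $P$ with $\delta_b=1$. A crossing edge must contain $a$. A vertex with $\delta_b=1$ is adjacent to $a$, because fixing the coordinates where they agree leaves only $a$ and $b$. So every vertex of $Q$ has the form $a+(b-a)/\delta_b$ with $b$ adjacent to $a$, and $b$ can be read off from signs.

An optimization oracle for $P$ yields a separation oracle for $Q$. With it, any rational point of $Q$ can be written as a convex combination of vertices in polynomial time (Grötschel et al., 1988, Chapter 6). Apply this to $a+(v-a)/\delta_v$, obtaining weights $\mu_b$. Move to $b$ with probability $\mu_b\delta_v/(m\delta_b)$, and otherwise stay. ∎

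### 6.2 Proof of Theorem 3.1

Put $\theta=T^{-2}$.

**Arrival.** While the target is $v$, each step multiplies the expectation of $m-\langle v,A_t\rangle$ by $1-1/h$. This quantity is a nonnegative integer that vanishes only at $v$. After $H$ steps the agent is therefore at $v$, and stays there until the target changes, except with probability $me^{-H/h}\le\theta$.

Consider the ideal process in which every accepted $j$ delivers the feedback of $V_j$ on $\ell_{\tau_j}$, wherever the agent is. It coincides with the real process except with probability $M\theta\le1/T$. The two regrets thus differ by at most $m$. We analyse the ideal process, in which the targets do not depend on the randomness of Step.

**Independence.** The action $V_j$ depends only on its copy's internal randomness and on the schedule variables of the indices $j-2,j-4,\dots$. These involve $J_i$ only for $i\le j-1$. Hence $V_j$ is independent of the tuple formed by $S_j$, $S_{j+1}$, $\tau_j$ and the acceptance of $j$.

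**Expected position.** Let $U_s=V_j$ for $S_j\le s<S_{j+1}$. Given the targets and the schedule, $\mathbb EA_t=(1-\frac1h)\mathbb EA_{t-1}+\frac1hU_t$. Unrolling this recursion gives $\sum_{k\ge0}\mathbb P(\Gamma=k)U_{t-k}$. By independence,
$$\mathbb EA_t=\sum_{j=0}^Mw_j(t)\,\mathbb EV_j,\qquad\sum_{j=0}^Mw_j(t)=1. \tag{1}$$

**Comparing $w_j$ with $\pi_j$.** Consecutive probabilities of $J_j$ differ by a factor of at most 2, and each extreme value has probability at most $\theta$. Hence
$$\mathbb P(S_j\le t)\le2\,\mathbb P(S_j+H\le t)+\theta,\qquad \mathbb P(S_{j+1}>t-H)\le2\,\mathbb P(S_{j+1}>t)+\theta .$$
Also $\mathbb P(\Gamma>H)\le\theta$. Since $S_j$ and $S_{j+1}$ are independent,
$$w_j(t)\le\theta+\mathbb P(S_j\le t)\,\mathbb P(S_{j+1}>t-H)\le4\pi_j(t)+4\theta .$$
So $\bar w_j(t)=\min\{w_j(t),4\pi_j(t)\}$ satisfies $0\le w_j(t)-\bar w_j(t)\le4\theta$.

**Using the guarantee of $\mathcal B$.** The range of $\tau_j$ contains every $t\in[T]$ with $\pi_j(t)>0$. Therefore
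$$\mathbb P(j\text{ accepted},\ \tau_j=t)=\frac{\bar w_j(t)}{8B}.$$
Given the whole schedule, each copy faces a fixed loss sequence of length at most $M$. Padding it with zeros shows that the copy's regret is at most $\mathcal R(M)$. By independence again,
$$\frac1{8B}\sum_{j,t}\bar w_j(t)\,\langle\ell_t,\mathbb EV_j-a^*\rangle=\mathbb E\sum_{j\text{ accepted}}\langle\ell_{\tau_j},V_j-a^*\rangle\le2\mathcal R(M).$$
By (1), the ideal regret is at most $16B\mathcal R(M)+4\theta\,T(M+1)m\le16B\mathcal R(M)+8m$. This proves the first claim.

For the two rates, use $\mathcal R(M)=O(\sqrt{mdM})$ under semi-bandit feedback (Audibert et al., 2014) and $\mathcal R(M)=O(m\sqrt{dM\log|\mathcal A|})$ under bandit feedback (Bubeck et al., 2012). We have $B=O(h\log^2(mT))$, and $M\le2T/B$ when $T\ge B$. When $T<B$, the trivial bound $mT\le m\sqrt{BT}$ suffices. ∎

### 6.3 Proof of Lemma 3.2

We give one sampler for each term in $\kappa$. Both use standard methods: log-barrier mirror descent (see Wei and Luo, 2018), and continuous exponential weights with truncation (Ito et al., 2020).

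**The bound with $K=|\mathcal A|$.** Let $p_1$ be uniform on $\mathcal A$ and $\eta=1/16$. Draw $a_j,a_j'$ from $p_j$ and set
$$\hat g_j(b)=\frac{2c_jz_j\mathbf 1\{a_j=b\}}{p_j(b)},\qquad p_{j+1}=\arg\min_{p}\ \eta\langle\hat g_j,p\rangle+\Psi(p,p_j).$$
The minimum is over distributions, and $\Psi$ is the Bregman divergence of $-\sum_b\ln p(b)$. The conditional mean of $\hat g_j(b)$ equals $\langle g_j,b\rangle$ up to a term that does not depend on $b$.

Put $s_j=2\eta c_jz_j\in[-\frac18,\frac18]$. For any positive distribution $u$, the mirror descent inequality gives
$$\eta\langle\hat g_j,p_j-u\rangle\le\Psi(u,p_j)-\Psi(u,p_{j+1})+\sup_{p>0}\big\{\eta\langle\hat g_j,p_j-p\rangle-\Psi(p,p_j)\big\}.$$
The supremum equals $s_j-\ln(1+s_j)\le s_j^2$. Take $u=(1-\frac1T)e_a+\frac1Tp_1$, so that $\Psi(u,p_1)\le K\ln T$. Replacing $u$ by $a$ costs at most $M/T\le1$. Summing and taking expectations yields the bound $16K\ln T+1+\frac18\mathbb E\sum_jz_j^2$.

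**The bound with $d^2$.** A log-concave real variable $X$ with mean $0$ and variance $s^2$ satisfies $\mathbb P(|X|>xs)\le e^{1-x}$ (Lovász and Vempala, 2007). Integration gives $\mathbb EX^4\le66s^4$. For $s\le\frac12$ it also gives
$$\ln\mathbb Ee^X\le\mathbb E\big[e^{|X|}-1-|X|\big]\le\frac{es^2}{1-s}\le6s^2. \tag{2}$$

Identify the affine hull of $P$ with $\mathbb R^r$, where $1\le r\le d$, and each $g_j$ with the linear part of its restriction. Let $\eta=1/(57600\,r)$. Let $p_j$ be the density on $P$ proportional to $\exp(-\eta\sum_{i<j}\langle\hat g_i,y\rangle)$, with mean $x_j$ and covariance $\Sigma_j$.

Draw $y,y'$ independently from $p_j$. Round them independently, by the same rule, to actions $a_j,a_j'$ with conditional means $y,y'$. With expectations conditional on the past, set
$$\xi=(y-y')\,\mathbf 1\big\{\|y-y'\|^2_{\Sigma_j^{-1}}\le600r\big\},\qquad\tilde\Sigma_j=\tfrac12\mathbb E\,\xi\xi^\top,\qquad\hat g_j=c_jz_j\tilde\Sigma_j^{-1}\xi .$$

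By Markov's inequality, the indicator vanishes with probability at most $1/300$. If $f^\top\Sigma_jf=1$, then $\langle f,y-y'\rangle/\sqrt2$ is log-concave with mean $0$ and variance $1$. Cauchy–Schwarz then gives $f^\top\tilde\Sigma_jf\ge1-\sqrt{66/300}\ge\frac12$. Hence $\tilde\Sigma_j\succeq\Sigma_j/2$, and
$$\hat g_j^\top\Sigma_j\hat g_j\le4c_jz_j^2\,\xi^\top\Sigma_j^{-1}\xi\le2400\,r\,c_jz_j^2 .$$
Since $\mathbb E[z_j\mid y,y']=\langle g_j,y-y'\rangle$, the conditional mean of $\hat g_j$ is exactly $g_j$.

Let $\Phi_j$ be the logarithm of the average over $P$ of $\exp(-\eta\sum_{i<j}\langle\hat g_i,y\rangle)$. As $\eta\sqrt{2400r}\le\frac12$, inequality (2) gives
$$\Phi_{j+1}-\Phi_j\le-\eta\langle\hat g_j,x_j\rangle+14400\,\eta^2r\,c_jz_j^2 .$$
The set $(1-\frac1T)a+\frac1TP$ has relative volume $T^{-r}$ and centroid $u=(1-\frac1T)a+\frac1Tx_1$. By Jensen's inequality,
$$\Phi_{M+1}\ge-r\ln T-\eta\sum_j\langle\hat g_j,u\rangle .$$
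Combine the two displays, use $\Phi_1=0$, and take expectations. Replacing $u$ by $a$ again costs at most 1. The result is $57600\,r^2\ln T+1+\frac18\mathbb E\sum_jz_j^2$. ∎

### 6.4 Proof of Theorem 3.3

Divide all losses by $m$. We may assume $T\ge\kappa\Lambda\ln T$, since otherwise the regret bound is trivial. Then $\Lambda\le B\le2\sqrt{\Lambda T/(\kappa\ln T)}$. Preparation takes two messages and one walk, so it fits in $\Lambda$ rounds. There are $M\le T/B$ complete blocks, and the vectors $g_j$ are fixed in advance.

Fix a complete block and condition on $a_j,a_j'$. Number the active rounds $1,\dots,B$. Let $\delta_t\in[-1,1]$ be the loss of $a_j$ minus that of $a_j'$ in round $t$, so that $\sum_t\delta_t=Bz_j$.

Suppose first that the loser of a duel moves instantly after round $\tau$. If $\delta_\tau>0$, agent 1 moves with probability $\delta_\tau$ and saves $\sum_{t>\tau}\delta_t$. If $\delta_\tau<0$, agent 2 moves with probability $-\delta_\tau$ and saves $-\sum_{t>\tau}\delta_t$. The expected joint saving from a duel is therefore
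$$\frac1B\sum_{\tau<t}\delta_\tau\delta_t=\frac1{2B}\Big(B^2z_j^2-\sum_t\delta_t^2\Big)\ge\frac{Bz_j^2}2-\frac12 .$$

A duel takes place with probability $\frac12$. The pair $(a_j,a_j')$ is exchangeable and the rules for active rounds are symmetric, so both agents have the same expected active loss. It is at most
$$B\Big(\mathbb E\langle g_j,a_j\rangle-\frac18\mathbb Ez_j^2\Big)+\frac18 .$$

Messages and travel make the real duel differ from the instant one in at most $\Lambda$ rounds. Preparation adds at most $\Lambda$ to the regret. When we sum over blocks and apply Lemma 3.2, the terms in $z_j^2$ cancel. Including the last incomplete block,
$$R_T/m\le CB\kappa\ln T+3\Lambda M+B+\Lambda=O\big(\sqrt{\kappa\Lambda T\ln T}\big).$$

A matched agent makes at most two walks per block, each of length at most $D$. An agent that follows it with lag $\Delta+1$ differs from it in at most $D+\Delta$ rounds per walk. This adds $O(\Lambda(M+1))$ to the bound. Finally, each block uses $O(1)$ messages per link, and $M+1=O(\sqrt{\kappa T\ln T})$. ∎

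### 6.5 An auxiliary lemma

We recall the walk of Dekel et al. (2014). Let $q=\lfloor\log_2T\rfloor+1$ and $\sigma=1/(20q)$. Let $\rho(t)$ be $t$ with its lowest nonzero binary digit set to zero. Put $W_0=0$ and $W_t=W_{\rho(t)}+\xi_t$, with independent $\xi_t\sim N(0,\sigma^2)$.

**Lemma 6.1.** *For $t\le T$, we have $\mathbb P(|W_t|>\frac18)\le2T^{-4}$. For any binary sequence $s_0,\dots,s_n$ with $n\le T$,*
$$\sum_{t=1}^n(s_t-s_{\rho(t)})^2\le q\,\big|\{t\in[n]:s_t\ne s_{t-1}\}\big|.$$

*Proof.* The variance of $W_t$ is at most $q\sigma^2$, so the probability is at most $2e^{-3q}\le2T^{-4}$. If $s_t\ne s_{\rho(t)}$, the interval $(\rho(t),t]$ contains a change. These intervals have at most $q$ different lengths, and those of equal length are disjoint. ∎

In the next two proofs we condition on the agent's random seed, which makes the agent deterministic. We extend it to arbitrary real observations in any way that respects $G$, and run it on Gaussian losses. These losses lie in $[0,1]^d$ on an event $E$ that does not depend on the agent. The actual adversary uses them on $E$ and uses zero losses otherwise. The actual regret is then the regret of the Gaussian run multiplied by $\mathbf 1_E$.

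### 6.6 Proof of Theorem 4.1

**The losses.** By Lemma 2.2, some edge $uv$ of $P$ is missing from $G$. Take a vector whose minimizers are exactly $u$ and $v$. After scaling it and adding a multiple of the all-ones vector, we obtain $f\in[0,\frac12]^d$ and $\lambda\in(0,\frac12]$ with
$$\langle f,u\rangle=\langle f,v\rangle\le\langle f,a\rangle-2\lambda\qquad\text{for all }a\notin\{u,v\}.$$
Choose coordinates $i\in u\setminus v$ and $j\in v\setminus u$. Let $\varepsilon=T^{-1/3}/(30q)$, let $\chi$ be a uniform random sign, and let $\zeta_t\sim N(0,\sigma^2)$ be independent. Define
$$y_t=\tfrac12+W_t,\qquad y_t'=\tfrac12+W_t+\zeta_t+\chi\varepsilon,\qquad\ell_t=f+\lambda(y_te_i+y_t'e_j).$$
Let $E$ be the event that all $|W_t|$ and $|\zeta_t|$ are at most $\frac18$. For large $T$ we have $\mathbb P(E)\ge\frac78$ and $\varepsilon T\ge1$. On $E$, both $y_t$ and $y_t'$ lie in $[0,1]$.

Call $u$ *good* and $v$ *bad* if $\chi=1$, and the reverse otherwise. Put $s_t=\mathbf 1\{A_t=v\}$, $s_0=0$ and $b_t=\mathbf 1\{A_t\notin\{u,v\}\}$. On $E$, the regret against the good action is at least $\lambda(Z+Z')$, where
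$$Z=\sum_t\big(\varepsilon\mathbf 1\{A_t\text{ bad}\}+b_t\big),\qquad Z'=\sum_t\chi\zeta_t\mathbf 1\{A_t\text{ bad}\}.$$
The second sum is a martingale, so $\mathbb E|Z'|\le\sigma\sqrt T$.

**Information.** Put $X_t=W_t+\chi\varepsilon s_t$ and $Y_t=\zeta_t+\chi\varepsilon b_t$. If $A_t\ne v$, then $y_t=\frac12+X_t$. If $A_t\ne u$, then $y_t'=\frac12+X_t+Y_t$. Hence the pairs $(X_t,Y_t)$ determine all the feedback. Given $\chi$ and the earlier pairs, $X_t$ and $Y_t$ are independent Gaussians of variance $\sigma^2$. Their means are $X_{\rho(t)}+\chi\varepsilon(s_t-s_{\rho(t)})$ and $\chi\varepsilon b_t$.

Record the pairs only while $\sum_{r\le t}b_r\le\varepsilon T$. This condition is decided before round $t$ is observed. Since $u$ and $v$ are not neighbours, a change of $s$ at time $t\ge2$ requires $b_{t-1}=1$ or $b_t=1$. So the recorded rounds contain at most $2\varepsilon T+1\le3\varepsilon T$ changes. By the chain rule and Lemma 6.1, the Kullback–Leibler divergence between the laws of the record under $\chi=\pm1$ is at most
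$$\frac{2\varepsilon^2}{\sigma^2}(3q+1)\varepsilon T\le3200\,q^3\varepsilon^3T\le\frac18 .$$
By Pinsker's inequality, their total variation distance is at most $\frac14$.

**Conclusion.** Let $F$ be the event that $\sum_tb_t\le\varepsilon T$ and $u$ is played at least $T/2$ times. The record determines $F$. We have $Z\ge\varepsilon T/2$ if $\chi=-1$ and $F$ holds, and also if $\chi=1$ and $F$ fails. Thus $\mathbb P(Z\ge\varepsilon T/2)\ge\frac38$. After intersecting with $E$, the expected regret is at least
$$\lambda\big(\varepsilon T/8-\sigma\sqrt T\big)=\Omega(\lambda T^{2/3}/\log T).\qquad∎$$

### 6.7 Proof of Theorem 4.2

**The instance.** Split the coordinates into $m$ groups of size $K=d/m$. An action selects one coordinate in each group, and a move changes at most $m/h$ groups. Copying $v$ on a uniformly random set of $m/h$ groups has mean $a+(v-a)/h$, so $h(G)\le h$. Taking $\ell=a$ in Definition 2.1 shows equality.

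Under semi-bandit feedback, let $W^1,\dots,W^m$ be independent walks and set $\gamma=1$. Under bandit feedback, let them be the same walk and set $\gamma=m$. Draw $\chi$ uniformly from $[K]^m$ and define
$$\ell_t(i,j)=\tfrac12+W_t^i-\varepsilon\mathbf 1\{j=\chi_i\},\qquad\varepsilon=\frac{\gamma\sigma}{24}\sqrt{\frac{hK}{qT}}\le\frac18 .$$
Let $E$ be the event that all $|W_t^i|\le\frac18$. Then $\mathbb P(E)\ge1-2mT^{-3}\ge\frac78$.

Let $C_i(t)$ count the rounds up to $t$ in which group $i$ changes, including round 1. Always $\sum_iC_i(T)\le2mT/h$. So at most $m/8$ groups have $C_i(T)>S$, where $S=16T/h$.

**Information about one group.** Fix $i$ and all $\chi_{i'}$ with $i'\ne i$. Record the observations only while $C_i(t)\le S$. Let $Q_j$ be the law of the record when $\chi_i=j$. Let $Q_0$ be its law when no coordinate of group $i$ is favoured.

Given the past, the observation in round $t$ is Gaussian. Passing from $Q_0$ to $Q_j$ shifts only one independent component, which has variance $\gamma^2\sigma^2$. The shift has size $\varepsilon|A_t(i,j)-A_{\rho(t)}(i,j)|$, with the convention $A_0=0$. Each change in group $i$ affects at most two coordinates. The chain rule and Lemma 6.1 therefore give
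$$\sum_{j=1}^K\mathrm{KL}(Q_0\|Q_j)\le\frac{\varepsilon^2}{2\gamma^2\sigma^2}\cdot2qS=\frac K{36}.$$
Let $n_j$ be the number of recorded rounds in which $(i,j)$ is selected. By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_j\mathbb E_{Q_j}n_j\le\frac TK+\frac T{\sqrt{72}}\le\frac{5T}8 .$$

**Conclusion.** Sum over the groups, and add at most $mT/8$ for the unrecorded rounds. The favoured coordinates are selected at most $3mT/4$ times in expectation. The regret of the Gaussian run against $\chi$ thus has mean at least $\varepsilon mT/4$, and it lies in $[0,\varepsilon mT]$. Restricting to $E$ leaves at least
$$\varepsilon mT/8=\Omega\big(\gamma\sqrt{hmdT}/q^{3/2}\big).\qquad∎$$

### 6.8 Proofs of Theorem 5.1 and Corollary 5.2

**Theorem 5.1.** Theorems 3.1 and 3.3 give the $\tilde O(\sqrt T)$ upper bounds. For the matching lower bound, let all coordinates of the losses be independent fair bits. Every agent has expected loss $mT/2$. The better of two distinct actions has expected loss $mT/2-\Omega(\sqrt T)$.

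In the second case, Theorem 4.1 gives the lower bound. For the upper bound we batch as in Arora et al. (2012). In each block, spend $D$ rounds reaching the action of $\mathcal B$, play it for $B=\lceil T^{1/3}\rceil$ rounds, and return the observation from a uniformly random one of these rounds. With $M\le T/B$ complete blocks, the regret is at most $B\mathcal R(M)+m(DM+B+D)=O(T^{2/3})$.

In the third case, choose two actions in different components. With probability at least $\frac12$, a given agent starts outside the component of one of them, say $u$. The constant losses $\ell_t=\mathbf 1-u$ then give regret at least $T/2$. The upper bound $mT$ is trivial. ∎

**Corollary 5.2.** Here $m=n/2$ and $d=\binom n2$. Two perfect matchings are adjacent in $P$ exactly when their symmetric difference is a single cycle (Chvátal, 1975). Part 2 therefore follows from Lemma 2.2 and Theorem 3.1.

Any matching can be reached by re-matching two pairs at a time, installing one of its pairs in each move. So $D\le n/2$, and Theorem 3.3 gives part 3.

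For $k<n/2$, two matchings whose union is a Hamiltonian cycle are adjacent in $P$ but not in $G$. Theorem 5.1 then gives the rate in part 1. It remains to transfer the lower bound to binary types. Given losses $\ell_t$, draw the types independently in each round as follows.

- For OR, select at most one pair, choosing $e$ with probability $\ell_t(e)/d$. Its endpoints get type 0 and all other nodes get type 1.
- For AND, select at most one pair, choosing $e$ with probability $(1-\ell_t(e))/d$. Its endpoints get type 1 and all other nodes get type 0.

A learner playing $a$ sees only which of its own pairs, if any, was selected. This observation can be simulated from the values $\ell_t(e)$, $e\in a$. The expected value of $a$ is a constant minus $\langle\ell_t,a\rangle/d$. So an algorithm with regret $R$ for binary types yields one with regret $dR$ for arbitrary losses, and Theorem 4.1 applies. ∎

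## 7. Conclusions

Whether one agent can learn at the rate $\sqrt T$ with local moves is decided by an offline property, the exactness of local search. When this property holds, the worst-case price of the constraint is the square root of the local search rate. When it fails, a second agent restores the exponent $1/2$ on every connected move graph.

The results assume an oblivious adversary and are tight only up to logarithmic factors. We have not determined the optimal dependence on the dimension in the $T^{2/3}$ regime, even for matchings. The optimal dependence on $d$, $D$ and $N$ for cooperating agents also remains open.

## Bibliography

- J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.
- R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.
- J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. *Math. Oper. Res.*, 2014.
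- Y. Bar-On and Y. Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. *NeurIPS*, 2019.
- G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*, 2014.
- G. Benadè, R. Das and T. Lavastida. Offline local search for online stochastic bandits. arXiv:2604.09423, 2026.
- M. Bowling and M. Zinkevich. On local regret. *ICML*, 2012.
- S. Bubeck, N. Cesa-Bianchi and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.
- N. Cesa-Bianchi, C. Gentile and Y. Mansour. Delay and cooperation in nonstochastic bandits. *JMLR*, 2019.
- V. Chvátal. On certain polytopes associated with graphs. *J. Combin. Theory Ser. B*, 1975.
- A. Cohen, T. Hazan and T. Koren. Tight bounds for bandit combinatorial optimization. *COLT*, 2017.
- O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.
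- J. De Loera, S. Kafer and L. Sanità. Pivot rules for circuit-augmentation algorithms in linear optimization. *SIAM J. Optim.*, 2022.
- Y. Dong and V. Tan. Adversarial combinatorial bandits with switching costs. arXiv:2404.01883, 2024.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- S. Ito, S. Hirahara, T. Soma and Y. Yoshida. Tight first- and second-order regret bounds for adversarial linear bandits. *NeurIPS*, 2020.
- R. Johari, V. Kamble, A. Krishnaswamy and H. Li. Exploration vs. exploitation in team formation. *WINE*, 2018.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- C. Papadimitriou and K. Steiglitz. *Combinatorial Optimization: Algorithms and Complexity*. Prentice-Hall, 1982.
- H. Qiu, M. Zhang and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404, 2026.
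- Y. Seldin, P. Bartlett, K. Crammer and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.
- M. Shi, X. Lin and L. Jiao. Power-of-2-arms for bandit learning with switching costs. *MobiHoc*, 2022.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
- J. Yi. *Regret-Minimization Algorithms for Multi-Agent Cooperative Learning Systems*. PhD thesis, London School of Economics, 2023. arXiv:2310.19468.
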